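# Near-maximal attraction radii in excitatory Hopfield nets are hard to certify under synchronous updating, but easy under asynchronous updating

Claude

*Autonomous unpublished manuscript*

**Abstract**

The simplest Hopfield memory is a regular graph of odd degree, with unit weights and zero thresholds, storing the all-ones vector. With $n$ nodes, its attraction radius is always below $n/2$. We prove that for every $\epsilon>0$ there is a constant degree at which, for every $\gamma>0$, it is *NP*-hard to tell a synchronous radius below $n^\gamma$ from one of at least $(\frac12-\epsilon)n$. Under asynchronous updating in worst-case order, the same holds with $\frac38$ in place of $\frac12$. It does not hold there with $\frac12$, unless $P=NP$. If a net with nonnegative weights has both constant vectors stable, with asynchronous radius at least $(\frac12-\delta)n$ for some $\delta\ge n^{-1/2}$, then a polynomial time algorithm certifies the radius $(\frac12-O(\sqrt\delta))n$.

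---

A *Hopfield net* [11] has $n$ nodes with states $x_i\in\{-1,+1\}$, rational weights $w_{ij}=w_{ji}$ with $w_{ii}=0$, and rational thresholds $t_i$. Updating node $i$ sets $x_i$ to $+1$ if $\sum_j w_{ij}x_j\ge t_i$, and to $-1$ otherwise. A vector is *stable* if no update changes it. A *synchronous* computation updates all nodes at once. An *asynchronous* computation updates them one by one, in any order that visits every node infinitely often, and it always ends in a stable vector [11].

The *attraction radius* of a stable vector $u$ is the largest $r$ such that every computation started within Hamming distance $r$ of $u$ ends in $u$. In the asynchronous case this is required of every update order.

Floréen and Orponen [8] showed that both radii are *NP*-hard to compute and to approximate. Their nets evaluate a Boolean formula by means of inhibitory connections, weights of several magnitudes, large thresholds and unbounded degrees. Their result leaves open whether the error-correcting capacity of an ordinary memory can be determined, and whether at least a very good memory can be recognized as such.

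We take up these questions for *excitatory* nets, those with all $w_{ij}\ge0$. The simplest is the *majority net* of a graph with odd degrees: edges have weight 1, and all other weights and all thresholds are 0. Storing one pattern $u$ on the graph by the Hebbian rule $w_{ij}=u_iu_j$ gives this net after the substitution $x_i\mapsto u_ix_i$. By the radius of a majority net we mean that of the vector $\overline1$. The vector $-\overline1$ has the same radius, which is therefore less than $n/2$.

We show that under synchronous updating it is *NP*-hard to tell a nearly perfect memory from a nearly useless one, already for majority nets on regular graphs of constant degree (Theorem 2). Under asynchronous updating the hardness extends to radius $(\frac38-\epsilon)n$ (Theorem 3). Near $n/2$ it disappears, even for arbitrary nonnegative weights and arbitrary thresholds (Theorem 1).

(A small second eigenvalue of the graph is a known sufficient condition for a large radius [12, 15]; see [16] for a survey of majority processes. We know of no earlier inapproximability result for attraction radii in excitatory nets. The nearest results concern small subgraphs of given minimum degree, for which constant factors are ruled out [4], stopping sets of codes [14], and irreversible threshold processes, for which factors $2^{\log^{1-\epsilon}n}$ are ruled out [5, 7].)

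We describe a state by the set $X$ of its *wrong* nodes, those in state $-1$, and write $\Phi(X)$ for the set of wrong nodes after one synchronous step. In an excitatory net, $X\subseteq X'$ implies $\Phi(X)\subseteq\Phi(X')$. A nonempty set $Y$ is *self-supporting* if $Y\subseteq\Phi(Y)$; its nodes, once all wrong, stay wrong. One can test whether a set $Z$ has a self-supporting subset by iterating $Z:=Z\cap\Phi(Z)$.

The *closure* $X^*$ is obtained from $Z=X$ by adding nodes of $\Phi(Z)\setminus Z$, one at a time, for as long as possible. No computation from $X$ leaves $X^*$. Hence, if $X^*$ has no self-supporting subset, every asynchronous computation from $X$ ends in $\overline1$.

We begin with the tractable case. The proof shows that a near-maximal asynchronous radius forces the weights to be nearly uniform on large sets. This confines all possible failures to one small set of nodes, which can be tested directly. The use of Grothendieck's theorem to pass from discrepancy to a spectral bound outside a small set follows [2]. The way that set is then enlarged is familiar from [3].

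**Theorem 1** *There are a constant $C$ and a polynomial time algorithm with the following property. The input is an excitatory net in which $\overline1$ and $-\overline1$ are stable. Let $R$ be the smaller of their asynchronous attraction radii. The algorithm always returns a number $r\le R$. If $R\ge(\frac12-\delta)n$, where $\delta\ge n^{-1/2}$, then $r\ge(\frac12-C\sqrt\delta)n$.*

**Proof** Since both constant vectors are stable, every row of weights has a positive sum. Divide the weights and the threshold of node $i$ by this sum, obtaining $a_{ij}$ and $\theta_i$. Put $A=(a_{ij})$, $M=(a_{ij}-1/n)$ and $a_i(X)=\sum_{j\in X}a_{ij}$. Let $\|M\|$ be the maximum of $\|Mz\|_1$ over $z\in\{-1,+1\}^n$.

Grothendieck's factorization theorem (see [17]) gives probability vectors $p,q$ such that $|f^TMg|\le2\|M\|(\sum p_if_i^2)^{1/2}(\sum q_ig_i^2)^{1/2}$ for all real $f,g$. So the nonnegative vector $\pi=2\|M\|(p+q)$, whose sum is $4\|M\|$, satisfies

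$$|f^TMg|\le\Big(\sum_i\pi_if_i^2\Big)^{1/2}\Big(\sum_i\pi_ig_i^2\Big)^{1/2}\quad\text{for all }f,g.\tag{1}$$

Condition (1) says that the matrix with diagonal blocks $\operatorname{diag}(\pi)$ and off-diagonal blocks $M,M^T$ is positive semidefinite. Semidefinite programming thus finds, in polynomial time, a solution of (1) with sum at most $4\|M\|+1$. The algorithm is the following.

1. Compute such a $\pi$.
2. Let $\kappa$ be the least positive multiple of $1/n$ such that $\sum_i\pi_i\le\kappa n$ and at most $\kappa n$ nodes have $|\theta_i|>\kappa$. If $\kappa>10^{-4}$, return 0.
3. Set $T:=\{i:\pi_i>\frac1{10}\text{ or }|\theta_i|>\kappa\}$. While some $i\notin T$ has $a_i(T)>\frac14$, add it to $T$.
4. Test whether $T$ has a self-supporting subset. Repeat the test with the roles of the states $+1$ and $-1$ exchanged. If either test finds one, return 0.
5. Return $\lfloor(\frac12-4\sqrt\kappa)n\rfloor$.

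*The answer is at most $R$.* Suppose that step 5 is reached, and put $s=\sqrt\kappa\le\frac1{100}$. We treat $\overline1$; the argument for $-\overline1$ is the same. With $\pi(X)=\sum_{i\in X}\pi_i$, inequality (1) gives

$$\sum_{i\in Y}a_i(X)\le\frac{|X||Y|}{n}+\sqrt{\pi(X)\pi(Y)}\le\frac{|X||Y|}{n}+\kappa n.\tag{2}$$

Initially $|T|\le11\kappa n$. If $T$ ever had $40\kappa n$ nodes, then (2) with $X=Y=T$ would give $29\kappa/4\le1600\kappa^2+\kappa$, which is false. Hence $|T|<40\kappa n\le sn$.

Let $|Z|\le(\frac12-2s)n$. Every $i\in\Phi(Z)\setminus T$ has $a_i(Z)\ge(1-\kappa)/2\ge\frac12-s$, so by (2) there are at most $\kappa n/s=sn$ such nodes. Thus $|\Phi(Z)|\le2sn$.

Now let $|X|\le(\frac12-4s)n$. In the formation of $X^*$, the stage following $Z$ is contained in $X\cup\Phi(Z)$. By induction, every stage has at most $(\frac12-2s)n$ nodes. A self-supporting $Y\subseteq X^*$ would lie in $\Phi(X^*)$, and so have at most $n/50$ nodes. Each node $i$ of $Y'=Y\setminus T$ has $a_i(Y')\ge(1-\kappa)/2-\frac14\ge\frac15$. The first inequality of (2) gives

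$$\tfrac15|Y'|\le\tfrac1{50}|Y'|+\tfrac1{10}|Y'|.$$

So $Y\subseteq T$, which step 4 has excluded. All computations from $X$ therefore end in $\overline1$.

*The answer is large when $R$ is large.* We may assume $\delta\le10^{-9}$, since otherwise $r\ge0$ suffices for a suitable $C$.

Let $|X|\le(\frac12-\delta)n$. The state $X\cup\Phi(X)$ can be reached from $X$ asynchronously, so it is not within distance $R$ of $-\overline1$. Hence

$$|\Phi(X)\setminus X|\le(\tfrac12+\delta)n-|X|.\tag{3}$$

Take any $y\in[-\frac18,\frac18]^n$, with average $\bar y$. Choose the states $x_j$ independently, with means $\mu_j=y_j-\bar y+12\delta\in[-\frac12,\frac12]$. The number $|X|$ of wrong nodes has mean $(\frac12-6\delta)n$ and standard deviation at most $\sqrt n/2\le\delta n/2$. The event $\mathcal E$ that $|X|\le(\frac12-\delta)n$ thus fails with probability at most $\frac1{100}$. By (3),

$$E\big[\,|\Phi(X)\setminus X|\cdot1_{\mathcal E}\big]\le8\delta n.\tag{4}$$

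Consider a node $i$ with $(A\mu)_i<\theta_i$, and let $\xi=\sum_ja_{ij}(x_j-\mu_j)$. The fourth central moment of $x_j$ is $(1+3\mu_j^2)/(1-\mu_j^2)\le3$ times its squared variance, whence $E\xi^4\le3(E\xi^2)^2$. Hölder's inequality gives $(E|\xi|)^2\ge E\xi^2/3$. The negative part of $\xi$ has expectation $E|\xi|/2$, so $\Pr[\xi<0]\ge\frac1{12}$ by the Cauchy–Schwarz inequality.

Because $a_{ii}=0$, this event is independent of the event $x_i=+1$, which has probability at least $\frac14$. Therefore, with probability at least $\frac1{48}-\frac1{100}>\frac1{100}$, the event $\mathcal E$ holds and $i\in\Phi(X)\setminus X$. By (4), at most $800\delta n$ nodes have $(A\mu)_i<\theta_i$.

We have $(A\mu)_i=(My)_i+12\delta$. Repeating the argument around $-\overline1$, we find that

$$|(My)_i-\theta_i|\le12\delta\quad\text{for all but at most }1600\delta n\text{ nodes.}$$

The choice $y=0$ bounds the thresholds. Comparing it with $y=z/8$, for $z\in\{-1,+1\}^n$, shows that $|(Mz)_i|\le192\delta$ for all but $3200\delta n$ nodes. As $|(Mz)_i|\le2$ always, $\|M\|\le6600\delta n$.

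It follows that $\kappa\le27000\delta\le10^{-4}$, so step 2 is passed. Step 4 is passed because $|T|\le n/100\le R$. The answer is then at least $(\frac12-660\sqrt\delta)n$. □

Inequality (3) is where asynchronous updating matters: the update order can keep the old errors in place while new ones appear. A synchronous step corrects the old errors at the same moment, and then no such algorithm exists unless $P=NP$.

**Theorem 2** *For every $\epsilon>0$ there is an odd number $d$ such that, for every $\gamma>0$, it is NP-hard to distinguish the following cases for the majority net of a $d$-regular graph with $n$ nodes:*

*(A) there is a stable vector other than $\overline1$ within distance $n^\gamma$ of $\overline1$, so that both attraction radii are less than $n^\gamma$;*

*(B) the synchronous attraction radius is at least $(\frac12-\epsilon)n$.*

Neither end of this gap can be moved much. The radius never reaches $n/2$, and with $n^{o(1)}$ in place of $n^\gamma$, case (A) could be detected by exhaustive search in time $2^{n^{o(1)}}$.

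An excitatory net has no negations, so we first need a reduction from Sat that does without them. Call a circuit *monotone* if it consists of binary AND and OR gates and has no constants. We regard its input as a subset of $[m]=\{1,\dots,m\}$.

The gap of Dinur and Safra [6] for the smallest set accepted by a monotone circuit is too small for our purpose. The next lemma borrows two ideas. Umans [18] used dispersers to create gaps for circuits that may contain negations. Marx [13] used a conjunction over a family of perfect hash functions in a parameterized setting (see also [9]). We apply such a conjunction repeatedly, to maintain a short list of partial truth assignments.

**Lemma 1** *There is an integer $a$ such that the following holds for every fixed $\eta\in(0,\frac12)$. A CNF formula $\varphi$ can be transformed in polynomial time into a monotone circuit with $m\ge|\varphi|$ inputs and at most $m^a$ gates. If $\varphi$ is satisfiable, the circuit accepts a set of size at most $m^\eta$. Otherwise it accepts no set of size less than $(1-\eta)m$.*

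**Proof** By adding unused variables, we may assume that the number $v$ of variables is large and at least $|\varphi|$.

Guruswami, Umans and Vadhan [10] construct, for every $k\le v$, a polynomial time extractor for $v$-bit sources of min-entropy $k$, with error $\eta$, seed length $O(\log(v/\eta))$ and at least $k/2$ output bits. For a power of two $m\le2^{v/2}$, take $k=2\log_2m$ and keep $\log_2m$ output bits. Let $\Gamma(p)\subseteq[m]$ be the set of outputs on $p\in\{0,1\}^v$ over all seeds. Then, for an absolute constant $a_0$:

- $\Gamma(p)$ is nonempty, has at most $v^{a_0}$ elements, and is computable in time $v^{a_0}$;
- the sets $\Gamma(p)$ of any $m^2$ distinct strings cover at least $(1-\eta)m$ elements.

Let $m$ be the least power of two with $m^\eta\ge v^{a_0+1}$.

An input $S\subseteq[m]$ determines lists $F_0,\dots,F_v\subseteq\{0,1\}^v$. We put $F_0=\{0^v\}$. The list $F_i$ consists of those strings $p'$ that satisfy $\Gamma(p')\subseteq S$ and arise from a string of $F_{i-1}$ by setting its $i$th bit to 0 or 1. Call $S$ *small* if $|S|<(1-\eta)m$. For small $S$, every list has fewer than $m^2$ members. We build a circuit that, on small inputs, decides whether $F_v$ contains a satisfying assignment.

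Choose a prime $q$ with $vm^4<q\le2vm^4$, and for $\alpha\in\mathbb Z_q$ let $f_\alpha(p)=\sum_jp_j\alpha^{j-1}\bmod q$. Two distinct strings collide for fewer than $v$ values of $\alpha$. So on any list $F$ with fewer than $m^2$ members, some $f_\alpha$ is injective. The *table* of $F$ consists of the truth values

$$Q(\alpha,y,j,\beta)=[\text{some }p\in F\text{ has }f_\alpha(p)=y\text{ and }p_j=\beta],$$

for $\alpha,y\in\mathbb Z_q$, $1\le j\le v$ and $\beta\in\{0,1\}$.

Let $\psi(p,S)$ be computed by AND and OR gates from the $2v$ literals $[p_j=\beta]$ and the variables $[e\in S]$. Conjoin it with $[p_1=0]\vee[p_1=1]$, so that it gives 0 when all the literal inputs are 0. Let $\psi_{\alpha,y}$ be a copy of this circuit in which $Q(\alpha,y,j,\beta)$ replaces $[p_j=\beta]$. If $|F|<m^2$, then

$$\exists p\in F\ \psi(p,S)\iff\bigwedge_\alpha\bigvee_y\psi_{\alpha,y}.\tag{5}$$

Indeed, suppose that $p\in F$ satisfies $\psi$. For every $\alpha$, the table entries at $y=f_\alpha(p)$ are at least the literals of $p$, so $\psi_{\alpha,y}=1$. Conversely, take an $\alpha$ for which $f_\alpha$ is injective on $F$. For each $y$, the entries are then either all 0 or exactly the literals of one member of $F$. So $\psi_{\alpha,y}=1$ exhibits a member that satisfies $\psi$.

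The table of $F_0$ is constant. The entry $(\alpha,y,j,\beta)$ of the table of $F_i$ asserts that some $p\in F_{i-1}$ has, among its two continuations, a string $p'$ with

$$f_\alpha(p')=y\ \wedge\ p'_j=\beta\ \wedge\ \bigwedge_{e\in[m]}\big(e\notin\Gamma(p')\vee e\in S\big).$$

Apart from the variables $[e\in S]$, which occur positively, these conditions are polynomial time functions of $p$ alone. The negations in their circuits can be pushed to the literals of $p$. Hence (5) computes the table of $F_i$ from that of $F_{i-1}$. A last application of (5), with $\psi=\varphi$, gives the required circuit. Its size is polynomial in $m$, with an exponent independent of $\eta$.

If $\varphi$ is unsatisfiable, the circuit rejects every small set. If $p$ satisfies $\varphi$, let $S$ be the union of the sets $\Gamma(p_1\cdots p_i0^{v-i})$ for $1\le i\le v$. Then $|S|\le m^\eta$, so $S$ is small, and $p\in F_v$, so $S$ is accepted.

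Finally, take the disjunction of the output with the conjunction of all inputs. The circuit now accepts $[m]$ and rejects $\emptyset$, so its constants can be eliminated. □

**Proof of Theorem 2** We turn the circuit of Lemma 1 into a system of rules, and the rules into a graph. The rules live in a *core* of almost half of the nodes. Nearly all other nodes form a *bulk*. While the bulk is correct, the majority function at a core node acts as a conjunction.

Assume $\epsilon<\frac14$. Choose

$$h=\lceil20/\epsilon\rceil,\qquad\tau=\frac1{h+2},\qquad\text{an even }\Delta\ge36/\tau^4,\qquad D=(h+1)\Delta,\qquad d=2D+1.$$

These numbers depend only on $\epsilon$. Let $\ell=\lceil(3a+3)/\gamma\rceil$, and apply Lemma 1 to a formula $\varphi$ with $\eta=\tau/\ell$. We may assume that $m$ is large compared with all these constants.

*The rules.* On every axis-parallel line of the grid $[m]^\ell$, place a copy of the circuit whose inputs are the $m$ points of the line. The points and the gates of all copies are the *elements*. A *rule* has the form $g\to g'\vee g''$. A set of elements is *closed* if, for each rule, it contains $g'$ or $g''$ whenever it contains $g$. The rules are:

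- $g\to g'\vee g''$ for an OR gate $g$ with inputs $g',g''$;
- $g\to g'\vee g'$ and $g\to g''\vee g''$ for an AND gate $g$ with inputs $g',g''$;
- $z\to o\vee o$ for a point $z$ and the output $o$ of each of the $\ell$ copies through $z$.

Each element occurs in $O(m^a)$ rules.

Suppose that $\varphi$ is satisfiable, and let $S$ be an accepted set with $|S|\le m^\eta$. Take the points of $S^\ell$, of which there are at most $m$. On each line through one of them, take the gates that have value 1 on input $S$. This gives a nonempty closed set of $O(m^{a+1})$ elements.

Suppose that $\varphi$ is unsatisfiable, and let $Z$ be a nonempty closed set. By induction along the circuit, a gate in $Z$ has value 1 when its copy is given the points of $Z$ as input. So $Z$ contains a point, and every line through a point of $Z$ contains at least $(1-\eta)m$ points of $Z$. Varying the coordinates one after another, we obtain at least $(1-\eta)^\ell m^\ell\ge(1-\tau)m^\ell$ points of $Z$.

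*The graph.* For every fixed $k\ge3$ and all large even $N$, one can construct in polynomial time a $k$-regular graph on $N$ nodes whose nontrivial eigenvalues have absolute value at most $3\sqrt k$ [1]. We call these graphs *expanders*, and use them only with $k\ge\Delta$. The net has the following parts.

- Each element $g$ has a *block* $K_g$, an expander of degree $D+1$. The block has $2hm^{a+1}$ nodes if $g$ is a gate, and $2hm^{2a+1}$ nodes if $g$ is a point. The core $K$ is the union of the blocks. Write $|K|=hn_0$; then $n_0$ is even.
- In each block we delete a matching and call its endpoints *ports*. Every port receives exactly one new edge in the next item.
- Each rule $g\to g'\vee g''$ has three sets $L,L',L''$ of $D$ new nodes each. Every node of $L$ is joined to all of $L'\cup L''$ and to one port of $K_g$. Every node of $L'$ is joined to $D+1$ ports of $K_{g'}$, and every node of $L''$ to $D+1$ ports of $K_{g''}$.
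- The bulk $B$ is an expander of degree $D+\Delta+1$ on $(h+1)n_0$ nodes.
- Let $H$ be an expander of degree $\Delta$ on $[n_0]$. Identify $K$ with $[n_0]\times[h]$ and $B$ with $[n_0]\times[h+1]$ in any way. Join $(x,i)\in K$ to $(y,j)\in B$ whenever $x$ and $y$ are adjacent in $H$.

A block needs $O(m^a)$ ports, an even number because $D$ is even. A maximal matching in a regular graph covers at least half of the nodes, so the required matchings exist.

A core node has $D$ neighbors in the bulk and $D+1$ outside it. A bulk node has $D-\Delta$ neighbors in the core. The graph is therefore $d$-regular, and a node becomes wrong exactly when at least $D+1$ of its neighbors are wrong.

The gate blocks make up at most a fraction $\ell/m\le\tau$ of the core, and there are at most $n_0$ rule nodes. Thus $m^\ell\le n\le(2h+2)n_0$, and the construction takes polynomial time.

**1.** Let $\varphi$ be satisfiable, and let $Z$ be the closed set found above. Form a set $Y$ of nodes from the blocks of the elements of $Z$. For each rule, add $L'$ if $g'\in Z$, add $L''$ if $g''\in Z$, and add $L$ if at least two of the statements $g\in Z$, $g'\in Z$, $g''\in Z$ hold.

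Each rule node then agrees with the majority of its neighbors. Since $Z$ is closed, a core node in $Y$ has all its $D+1$ non-bulk neighbors in $Y$. Any other core node has at most one neighbor in $Y$, and a bulk node has at most $D-\Delta$. Hence $\Phi(Y)=Y$. Moreover,

$$0<|Y|=O(m^{3a+2})\le m^{3a+3}\le n^\gamma,$$

so case (A) holds.

**2.** Let $\varphi$ be unsatisfiable. For a set $X$ of nodes, let $b(X)$, $c(X)$ and $c_g(X)$ be its densities in $B$, $K$ and $K_g$. Averages and fractions of blocks are always weighted by block size.

The normalized nontrivial eigenvalues of our expanders are at most $\tau^2/2$ in absolute value. By Chebyshev's inequality, if a set has density $s$, then the nodes with at least a fraction $s+\zeta$ of their neighbors in it have density at most

$$\frac{\tau^4s}{4\zeta^2}.\tag{6}$$

The same bound holds in both directions between $K$ and $B$. To see this, apply the eigenvalue bound of $H$ to the function giving the density of the set over each node of $H$. That function has mean $s$ and mean square at most $s$.

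Fix a state $X$. For a node of $B\cup K$, let $\beta$ be the wrong fraction of its bulk neighbors. For a bulk node, let $\chi$ be the wrong fraction of its core neighbors. For a core node, let $\chi$ be the wrong fraction of its neighbors in its block, counted before the matching was deleted.

A bulk node of $\Phi(X)$ has $\beta(D+\Delta+1)+\chi(D-\Delta)\ge D+1$. A core node of $\Phi(X)$ has $\beta D+\chi(D+1)+1\ge D+1$. Consequently,

$$\beta+\chi\ge1-\tau\ \text{ on }\Phi(X)\cap(B\cup K),\qquad\beta\ge\tau\ \text{ on }\Phi(X)\cap B.\tag{7}$$

We shall use three facts.

(i) If $b(X)+c(X)\le1-3\tau$, then $b(\Phi(X))\le\tau/2$.

(ii) If $b(X)\le\tau/2$, then $b(\Phi(X))\le\tau^2b(X)$.

(iii) A self-supporting set $Y$ disjoint from $B$ has $c(Y)\ge1-2\tau$.

For (i), note that by (7) a bulk node of $\Phi(X)$ has $\beta\ge b(X)+\tau$ or $\chi\ge c(X)+\tau$, and apply (6). For (ii), such a node has $\beta\ge b(X)+\tau/2$, and (6) applies again.

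For (iii), a core node of $Y$ must have all its non-bulk neighbors in $Y$. A block is still connected after its matching is deleted. Otherwise it would have a component of density at most $\frac12$ in which every node keeps a fraction at least $1-\tau$ of its expander neighbors, contrary to (6). So $Y\cap K$ is the union of the blocks of some set $Z$ of elements.

Now consider a rule. A node of $L'$ has only $D$ neighbors outside $K_{g'}$, so it can be in $Y$ only if $g'\in Z$. The same goes for $L''$ and $g''$. A node of $L\cap Y$ needs a neighbor in $(L'\cup L'')\cap Y$. Finally, $g\in Z$ forces $L\subseteq Y$. Thus $Z$ is nonempty and closed. It contains a fraction at least $1-\tau$ of the points, and $c(Y)\ge(1-\tau)^2$. This proves (iii).

We also record that $|X|\ge(b(X)+c(X))hn_0$. Since $n\le(2h+2)n_0$, it follows for $\rho\le\frac12$ that

$$|X|\le(\rho-\epsilon)n+1\quad\text{implies}\quad b(X)+c(X)\le2\rho-\epsilon\le2\rho-20\tau.\tag{8}$$

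Consider a synchronous computation $X_0,X_1,\dots$ with $|X_0|\le(\frac12-\epsilon)n+1$, and write $b_t=b(X_t)$. By (8), (i) and (ii), we have $b_1\le\tau/2$ and $b_{t+1}\le\tau^2b_t$ for $t\ge1$. So $\sum_tb_t\le2$, and from some time on the bulk is entirely correct.

The number of errors in the core may grow, but we show that a fixed fraction of the blocks recovers. Call $K_g$ *light at time $t$* if $b_t+c_g(X_t)\le1-3\tau$. Let $e_{g,t}$ be the fraction of its nodes that have $\beta\ge b_t+\tau$ at time $t$. If $K_g$ is light at time $t$, then (6) and (7) give

$$c_g(X_{t+1})\le e_{g,t}+\tfrac14\tau^2c_g(X_t).\tag{9}$$

By (6), the average of $e_{g,t}$ over the blocks is at most $\tau^2b_t/4$. So at most a fraction $\tau^2$ of the blocks have $\sum_te_{g,t}\ge\frac12$. By (8) and Markov's inequality, the fraction of blocks that are not light at time 0 is at most $(1-20\tau)/(1-3\tau)\le1-17\tau$.

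Hence a fraction at least $16\tau$ of the blocks are light at time 0 and have $e_{g,t}<\frac12$ for all $t$. By (9), these blocks remain light forever, because $\frac\tau2+\frac12+\frac{\tau^2}4\le1-3\tau$. Once the bulk is correct, $e_{g,t}=0$, and (9) shows that they too become entirely correct.

The computation eventually runs through a cycle. The union $Y$ of the wrong sets on this cycle satisfies $Y\subseteq\Phi(Y)$, is disjoint from $B$, and has $c(Y)\le1-16\tau$. By (iii), $Y$ is empty. The computation ends in $\overline1$, and case (B) holds. □

The reduction maps unsatisfiable formulas to the good memories. So, unless $NP=coNP$, the nets of case (B) cannot all have short, efficiently checkable proofs that their radius is even $n^\gamma$.

The same graphs serve for asynchronous updating, with a smaller constant. To see where it comes from, suppose that a fraction $b$ of the bulk is kept wrong. A block can then be made entirely wrong by corrupting about a fraction $1-b$ of it. Once about a fraction $1-b$ of the blocks are wrong, the rest of the bulk follows. The total cost is about $\frac12(b+(1-b)^2)n$, whose minimum is $\frac38n$. The next proof shows that no cheaper attack exists.

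**Theorem 3** *For every $\epsilon>0$ there is an odd number $d$ such that, for every $\gamma>0$, it is NP-hard to distinguish, for majority nets of $d$-regular graphs, case (A) of Theorem 2 from the case that the asynchronous attraction radius is at least $(\frac38-\epsilon)n$.*

**Proof** We use the graph and the notation of Theorem 2. Only the unsatisfiable case needs a new argument. Let $|X|\le(\frac38-\epsilon)n+1$, and put $b=b(X)$, $c=c(X)$ and $\alpha=1-b-7\tau$. By (8), $b+c\le\frac34-20\tau$. Hence $\frac14\le\alpha\le1$, and

$$c\le\alpha-\tfrac14-13\tau\le\alpha^2-13\tau.\tag{10}$$

Form the closure of $X$ one node at a time. Every stage $Z$ satisfies $Z\setminus X\subseteq\Phi(Z)$. Let $Z$ be the first stage with $b(Z)\ge b+\tau$, or let $Z=X^*$ if there is none. One node changes any density by less than $\tau$, so $b(Z)\le b+2\tau$.

Let $e_g$ be the fraction of the nodes of $K_g$ that have $\beta\ge b(Z)+\tau$ in the state $Z$. By (6), its average is at most $\tau^2/4$. So at most a fraction $\tau/2$ of the blocks have $e_g\ge\tau/2$.

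We claim that a block with $e_g<\tau/2$ and $c_g(X)\le\alpha$ has $c_g(Z)<c_g(X)+\tau$. If not, let $Z'\subseteq Z$ be the first stage with $c_g(Z')\ge c_g(X)+\tau$. Then $c_g(Z')\le\alpha+2\tau$, and

$$\big(b(Z)+\tau\big)+\big(c_g(Z')+\tau\big)\le b+\alpha+6\tau=1-\tau.$$

By (7), each node of $K_g\cap(Z'\setminus X)$ has $\beta\ge b(Z)+\tau$ or $\chi\ge c_g(Z')+\tau$ in the state $Z'$. As $Z'\subseteq Z$, the first alternative applies to at most a fraction $e_g$ of the block. By (6), the second applies to at most a fraction $\tau^2/4$. The total is less than $\tau$, which contradicts the choice of $Z'$ and proves the claim.

A block with $c_g(X)>\alpha$ trivially has $c_g(Z)\le c_g(X)/\alpha$. Averaging over all blocks and using (10), we get

$$c(Z)\le c/\alpha+2\tau\le\alpha-11\tau,\qquad b(Z)+c(Z)\le1-16\tau.$$

Fact (i) now gives $b(\Phi(Z))\le\tau/2$. Thus $b(Z)\le b+\tau/2$, which means that $Z=X^*$.

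Suppose that $Y\subseteq X^*$ is self-supporting. Then $Y\subseteq\Phi(X^*)$, so $b(Y)\le\tau/2$. By (ii), $b(Y)\le\tau^2b(Y)$, so $Y$ is disjoint from $B$. By (iii), $c(Y)\ge1-2\tau>c(X^*)$, which is impossible. Therefore every asynchronous computation from $X$ ends in $\overline1$. □

**Corollary 1** *There is a fixed odd $d$ such that, unless $P=NP$, neither the synchronous nor the asynchronous attraction radius of $d$-regular majority nets can be approximated in polynomial time within a factor $n^{1-\gamma}$, for any fixed $\gamma>0$.*

**Proof** Apply Theorems 2 and 3 with $\epsilon=\frac18$ and exponent $\gamma/2$. The radii in the two cases differ by a factor of at least $n^{1-\gamma/2}/4$, which exceeds $n^{1-\gamma}$ for large $n$. □

Unless $P=NP$, the proof of Theorem 1 shows that the constant $\frac38$ in Theorem 3 cannot be raised above $\frac12-10^{-9}$. We have not determined where between these two values the asynchronous problem becomes tractable, and we have made no attempt to minimize the degree $d$.
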